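# The critical eigenspectrum of a population code counts the smooth directions of its stimuli

Claude

*Autonomous unpublished manuscript*

## 1. Eigenspectra at the critical exponent

A population code assigns to each stimulus $x\in\mathbb R^N$ a response $\phi(x)$ in a separable Hilbert space. Here a *code* always means a Lipschitz map, and stimuli are drawn from a compactly supported probability measure $\mu$. By Kirszbraun's theorem, it suffices to define a code on a subset of $\mathbb R^N$.

Stringer et al. [1] gave two bounds on the covariance eigenvalues $\lambda_n$ of a code. On a stimulus set of fractal dimension $d$, a covering argument gives a decay exponent of at least $1+2/d$ (their theorem 4). On a $d$-dimensional manifold, Weyl's law gives $\lambda_n=o(n^{-1-2/d})$ (their theorem 5), and their proof in fact yields $\sum n^{2/d}\lambda_n<\infty$. They point out that the second bound is the stronger. We ask which feature of the stimulus set is responsible for the difference.

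The answer is an integer: the number $m$ of independent directions in which $\mu$ can be decomposed into curves. We will show that, after discarding stimuli of arbitrarily small probability,

$$\Sigma_q:=\sum_{n\ge1}\frac1n\left(n^{1+2/d}\lambda_n\right)^q\ \text{ is finite for every code}\quad\Longleftrightarrow\quad q\ge d/m .$$

The two bounds of Ref. [1] correspond to the extreme cases $m=0$ and $m=d$.

For a Borel set $F$ of retained stimuli, let $\lambda_n(\phi,F)$ be the decreasing eigenvalues of $\int_F(\phi-\bar\phi)\otimes(\phi-\bar\phi)\,d\mu$, where $\bar\phi$ is the mean over $F$. Define $\Sigma_q(\phi,F)$ from these. The tail sum satisfies

$$\Lambda_n(\phi,F):=\sum_{i>n}\lambda_i(\phi,F)=\min_W\int_F\operatorname{dist}(\phi,W)^2\,d\mu,$$

with the minimum over affine subspaces of dimension at most $n$. It therefore cannot increase when $F$ shrinks or $\phi$ is orthogonally projected. Grouping terms dyadically gives, for $0<q<\infty$,

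$$\Sigma_q\asymp\sum_{k\ge0}\left(2^{k(1+2/d)}\lambda_{2^k}\right)^q,\qquad \sum_{k\ge0}\left(4^{k/d}\Lambda_{2^k}\right)^q\le C\,\Sigma_q. \tag{1}$$

For $n=2^k$, let the *block* $\psi_k$ consist of principal components $2n+1,\dots,4n$ of $\phi$. It has $2n$ eigenvalues, each at least $\lambda_{4n}$, so

$$n\,\lambda_{4n}(\phi,F)\le\Lambda_n(\psi_k,F). \tag{2}$$

The positive constants $c,C$ may change from line to line.

### 1.1 Where does the exponent d/m come from?

The exponent can be seen directly when the stimulus has $m$ continuous parameters and one totally disconnected parameter.

**Example 1.** Let $1\le m<d$ and $\theta=2^{-1/(d-m)}$. Let $K$ be the Cantor set of binary sequences, where two sequences sharing exactly $j$ initial digits are at distance $\theta^j$. It has dimension $d-m$ and a bi-Lipschitz copy in a Euclidean space. Draw the stimulus $(t,y)$ uniformly from $\mathbb T^m\times K$.

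For a 1-Lipschitz code, put $\epsilon_k^2=\mathbb E\sum_i\|\partial_{t_i}\psi_k\|^2$. The blocks are orthogonal, so $\sum_k\epsilon_k^2\le m$. Cut the stimulus set into at most $n=2^k$ cells, of size $R$ in $t$ and $r$ in $y$, where $R^{-m}r^{m-d}\asymp n$. By the Poincaré inequality, replacing $\psi_k$ by its cell means gives squared error at most $C(R^2\epsilon_k^2+r^2)$. Choose $r/R\asymp\epsilon_k+n^{-1/(d-m)}$, the second term keeping $R$ bounded. Then (2) gives

$$n^{1+2/d}\lambda_{4n}\le C\left(\epsilon_k+n^{-1/(d-m)}\right)^{2m/d},$$

so $\Sigma_{d/m}\le C$. With no Cantor factor, the same argument gives $\Sigma_1\le C$ on $\mathbb T^d$.

Conversely, take any square-summable sequence $\epsilon_j>0$ and put $M_j=\lceil\epsilon_j\theta^{-j}\rceil$. For each cylinder $Q\subset K$ of level $j$, let $H_Q$ be $\pm1$ on its two halves and zero elsewhere. Consider the code with coordinates

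$$\theta^jM_j^{-m/2}H_Q(y)\cos(\xi\cdot t),\quad \theta^jM_j^{-m/2}H_Q(y)\sin(\xi\cdot t),\qquad \xi\in\{1,\dots,M_j\}^m .$$

It is Lipschitz in $t$ because $\sum\theta^{2j}M_j^2<\infty$. It is Lipschitz in $y$ because level $j$ has norm $\theta^j$ and depends on only $j+1$ digits. The coordinates are uncorrelated, and level $j$ contributes $n_j=2^{j+1}M_j^m$ eigenvalues equal to

$$\theta^{2j}/n_j\asymp n_j^{-1-2/d}(M_j\theta^j)^{2m/d}.$$

Taking $\epsilon_j=j^{-\beta d/(2m)}$, and using the upper bound, we see that a code with $\lambda_n\asymp n^{-1-2/d}(\log n)^{-\beta}$ exists exactly when $\beta>m/d$.

### 1.2 Two notions of dimension

The first notion measures size. We assume throughout that, for some real $d>0$,

$$0<\liminf_{r\to0}\frac{\mu(B(x,r))}{r^d}\le\limsup_{r\to0}\frac{\mu(B(x,r))}{r^d}<\infty\quad\text{for }\mu\text{-a.e. }x. \tag{3}$$

After rescaling, we also assume that $\mu$ is supported in $B(0,1/2)$.

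The second notion counts smooth directions. The *decomposability bundle* $V(x)$ of Alberti and Marchese [2] is the smallest measurable field of subspaces with the following property. Whenever a measure absolutely continuous with respect to $\mu$ is a superposition of length measures on subsets of Lipschitz curves, the curves are almost everywhere tangent to $V$ on those subsets. We write $P(x)$ for the orthogonal projection onto $V(x)$, and set

$$m=\operatorname*{ess\,inf}_x\ \dim V(x).$$

We use four known facts. The first three are from Ref. [2] (proposition 2.9, theorem 5.10 and section 6). For the fourth, see Refs. [2, 3, 4] and Ref. [5], proposition 3.1.

- **(V1)** If a finite $\mathbb R^N$-valued measure $T$ has a finite measure as its divergence, then $\frac{dT}{d\mu}(x)\in V(x)$ for $\mu$-a.e. $x$.
- **(V2)** If $b$ is a bounded Borel field with $b(x)\in V(x)$, there is a finite divergence-free vector measure $b\mu+\sigma$ with $\sigma\perp\mu$.
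- **(V3)** We have $m\ge1$ if and only if $\mu$ vanishes on every purely 1-unrectifiable Borel set, meaning one that meets each Lipschitz curve in zero length.
- **(V4)** Under (3), $m\le d$. Equality holds if and only if $d$ is an integer and $\mu$ is *rectifiable*: $\mu\ll\mathcal H^d$, and $\mu$ is carried by countably many Lipschitz images of $\mathbb R^d$.

### 1.3 Summary of results

Theorem 1 is the main result. It extends the upper bound of example 1, with no loss in the exponent, to every measure satisfying (3). One set of retained stimuli serves for all codes. No product structure is assumed, the directions $V(x)$ are merely measurable, and the curves may have gaps at every scale.

Theorem 2 shows that the exponent $d/m$ is optimal for each individual measure. Hence $m$ can be recovered from the eigenspectra that $\mu$ allows.

Corollaries 2.1 and 2.2 identify the stimulus distributions for which the two manifold conclusions survive. Summability of $n^{2/d}\lambda_n$ characterizes rectifiability, whereas the little-$o$ bound needs just one smooth direction.

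### 1.4 Relation to earlier work

Fine eigenvalue estimates for kernels on Euclidean domains are classical [6, 7]. On general metric spaces, Cobos and Kühn [8] bound eigenvalues by entropy numbers, and Takhanov [9] compares spectral and Minkowski dimensions. Bounds that depend only on covering numbers cannot distinguish the sets of example 1 having the same $d$ and different $m$.

The closest geometric result is due to Merlo [5], with another proof by Bate [10]. Under (3), if all Lipschitz functions are infinitesimally approximable from a fixed finite-dimensional space, then $\mu$ is rectifiable. Merlo also proves the uniform version, the WALA conjecture. These results, like the rectifiability criterion of Bate and Weigt [11], separate $m=d$ from $m<d$. To our knowledge, the sharp eigenvalue bound for $0<m<d$ is new.

The proof of theorem 2 adapts the constructions of non-differentiable functions in Refs. [2, 5, 12]. The proof of theorem 1 combines several known devices: closable directional derivatives [13], Nash's entropy argument [14], the Aleksandrov–Krylov estimate [15], harmonic coordinates as used in homogenization [16], the transport proof of the isoperimetric inequality [17], and masses of balls in a spectral embedding [18]. The additional observation is that the errors made in passing to nearly harmonic coordinates are square-summable over scales. They can therefore be absorbed in the same way as the $\epsilon_k$ of example 1.

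## 2. Smooth directions force extra decay

**Theorem 1.** *Assume (3) and $m\ge1$. For every $\eta>0$ there are a compact set $F$ with $\mu(F)>1-\eta$ and a constant $C$ such that every code satisfies*

$$\Sigma_{d/m}(\phi,F)\le C\operatorname{Lip}(\phi)^{2d/m}.$$

The case $m=d$ reduces to the torus. By (V4) and Lipschitz extension, we can choose $F$ and a Lipschitz map $f:\mathbb T^d\to\mathbb R^N$ with

$$\mu|_F\le C\,\mathcal H^d|_{f(\mathbb T^d)}\le C'f_*(\text{uniform measure}).$$

Then $\lambda_n(\phi,F)\le C'\lambda_n(\phi\circ f)$, and example 1 applies.

For the rest of this section, $1\le m<d$, and constants may depend on $\mu$ and $\eta$ but not on the code. Informally, we replace each long cell of example 1 by the cloud obtained when a ball of radius $r$ diffuses along $V$ for time $R^2$. A block of the code varies little over this cloud. The main task is to show that the cloud occupies at least $c(R/r)^m$ balls of radius $r$.

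### 2.1 A diffusion along the smooth directions

By (V2), there are divergence-free measures $T_i=(Pe_i)\mu+\sigma_i$, $i=1,\dots,N$. Put $\nu=\mu+\sum_i|\sigma_i|$ and write $T_i=b_i\nu$, so $|b_i|\le1$. Choose a Borel set $E\subset\operatorname{supp}\mu$ with $\nu|_E=\mu$, on which $b_i=Pe_i$ and $\dim V\ge m$. Integrals in this section are against $\nu$ unless marked otherwise.

For bounded $C^1$ functions with bounded gradient, define $Xf=(b_i\cdot\nabla f)_{i\le N}$. Each component is antisymmetric in $L^2(\nu)$, so $X$ is closable. Let $\mathcal D$ be the domain of its closure. Passing to limits gives

$$\int Xg=0,\qquad Xg(x)\in V(x)\ \text{ for a.e. }x\in E,\qquad g\in\mathcal D. \tag{4}$$

The form $\mathcal E(f,g)=\int Xf\cdot Xg$ is a Dirichlet form, and bounded elements of $\mathcal D$ obey the product and chain rules (Ref. [19], chapter I). For a vector-valued map, $\mathcal E(\psi)$ denotes the sum of the energies of its coordinates. Mollification and weak compactness show that the coordinates of a bounded 1-Lipschitz map $\psi$ belong to $\mathcal D$, with

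$$|X\psi|^2\le N,\qquad\mathcal E(\psi)\le N\nu(\mathbb R^N). \tag{5}$$

Here $|\cdot|$ is the Hilbert–Schmidt norm.

The scales $r,R$ in this section range over $\{1,\frac12,\frac14,\dots\}$. The resolvent $h=G_Rf$ is defined by

$$R^2\mathcal E(h,g)=\int(f-h)g\qquad\text{for all }g\in\mathcal D. \tag{6}$$

The operator $G_R$ is self-adjoint, preserves positivity and fixes constants, so it has a symmetric Markov kernel $G_R(x,dy)$. Stein's maximal theorem for symmetric Markov semigroups (Ref. [20], chapter III) implies that $G_Rf\to f$ almost everywhere as $R\to0$, for each $f\in L^2(\nu)$.

**The retained stimuli.** By differentiation of measures, $\nu(B(x,t))/\mu(B(x,t))\to1$ for $\mu$-a.e. $x$. Thus (3) provides a compact $F_0\subset E$ with $\mu(F_0)>1-\eta/2$ and

$$ct^d\le\nu(B(x,t))\le Ct^d\qquad(x\in F_0,\ 0<t\le2). \tag{7}$$

Write $A_rf(x)$ for the $\nu$-average of $f$ over $B(x,r)$. By (7) and Fubini's theorem,

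$$\int_{F_0}A_rf\le C\int f\qquad(f\ge0). \tag{8}$$

Let $\kappa\in(0,1/4]$ be a constant depending only on $N$, to be fixed in lemma 2. For small $R_1$, the function $\sup_{R\le R_1}G_R1_{F_0^c}$ is below $\kappa/2$ on all of $F_0$ except a set of measure $\eta/4$. Apply Lebesgue differentiation and Egorov's theorem to this function. We obtain a compact $F\subset F_0$ with $\mu(F)>1-\eta$, and a scale $R_0$, such that

$$A_rG_R1_{F_0^c}(x)\le\kappa\qquad(x\in F,\ r\le R\le R_0). \tag{9}$$

This is the set $F$ of theorem 1.

**Nearly harmonic coordinates.** Fix a smooth compactly supported $\pi:\mathbb R^N\to\mathbb R^N$ with $\pi(x)=x$ on $B(0,1)$. Then $X\pi=P$ on $E$. Put

$$u^r=G_r\pi,\qquad z^r=u^r-\pi.$$

Both maps are bounded. Since $\sum_r r^2t/(1+r^2t)^2\le C$ for all $t\ge0$, the spectral theorem gives $\sum_r r^{-2}\|z^r\|_2^2\le C\mathcal E(\pi)$. The numbers

$$\delta_r=\max_{r'\ge r}\ \frac r{r'}\left(r'+\frac{\|z^{r'}\|_2}{r'}\right),$$

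with the maximum over scales $r'\le1$, therefore satisfy

$$\|z^r\|_2\le r\delta_r,\qquad\delta_r\ge r,\qquad\delta_{r/2}\ge\delta_r/2,\qquad\sum_r\delta_r^2<\infty. \tag{10}$$

### 2.2 The diffusion spreads in m dimensions

We first construct a nearly convex function that bends sharply near prescribed points. The fewer the points, the more sharply it can bend.

**Lemma 1.** *Given $y_1,\dots,y_p\in\mathbb R^N$ and $r\le R$, there is a smooth $w:\mathbb R^N\to\mathbb R$ with $|w|\le CR$ and $|\nabla w|\le C$ such that*

$$\operatorname{tr}\left(B\,D^2w(y)B^\top\right)+C|B|^2/R\ \ge\ 0$$

*for every $y$ and every $N\times N$ matrix $B$. The left side is at least $cp^{-1/m}/r$ if $y$ is within $4r$ of some $y_a$ and the $m$-th largest singular value of $B$ is at least $1/2$. The constants depend only on $N$.*

*Proof.* Let $\Pi:\mathbb R^N\to\mathbb R^m$ be a coordinate projection. List the points $\Pi y_a$, each twice, as $t_1,\dots,t_{2p}$. Choose $v_1,\dots,v_{2p}$ in the unit ball of $\mathbb R^m$ at mutual distances at least $cp^{-1/m}$, ordered to maximize $\sum v_a\cdot t_a$. The pairs $(t_a,v_a)$ are cyclically monotone. Rockafellar's construction (Ref. [17], chapter 2) therefore gives a convex function $g(t)=\max_a(v_a\cdot t-c_a)$ having $v_a$ as a subgradient at $t_a$.

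This function is 1-Lipschitz, and at each $\Pi y_a$ it has two subgradients at least $cp^{-1/m}$ apart. Its mean over the sphere of radius $r$ about that point thus exceeds its central value by at least $cp^{-1/m}r$. The spherical mean is convex in the radius, so its right derivative at $r$ is at least $cp^{-1/m}$. By the divergence theorem, the positive measure $\Delta g$ gives the closed ball $B(\Pi y_a,r)$ mass at least $cp^{-1/m}r^{m-1}$.

Let $\chi\ge0$ be a smooth compactly supported mollifier that is positive on the closed ball $B(0,5)$. Set

$$w_\Pi=g*\chi_r-g*\chi_R,\qquad w=\sum_\Pi w_\Pi\circ\Pi .$$

The bounds on $w$ and $\nabla w$ hold because $g$ is 1-Lipschitz, as does $|D^2(g*\chi_R)|\le C/R$. The matrix $D^2(g*\chi_r)$ is positive semidefinite, which gives the first inequality. Its trace is at least $cp^{-1/m}/r$ within $4r$ of each $\Pi y_a$.

Finally, the singular value condition gives $B^\top B\ge\frac14Q$ for an orthogonal projection $Q$ of rank $m$. By the Cauchy–Binet formula, $\sum_\Pi\det(\Pi Q\Pi^\top)=1$. These matrices have eigenvalues in $[0,1]$, so one of them has least eigenvalue at least $\binom Nm^{-1}$. The corresponding term of $w$ gives the stronger bound. □

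**Lemma 2.** *For suitable $\kappa$ and $\tau_0\in(0,1)$, the following holds. Let $x\in F$, $r\le\tau_0R$ and $R\le R_0$. Put*

$$h_0=\frac{1_{B(x,r)}}{\nu(B(x,r))},\qquad h=G_Rh_0.$$

*If a Borel set $S\subset F_0$ has $\int_Sh\ge1/2$ and is covered by $p$ balls of radius $3r$, then*

$$p^{-1/m}\le C\left(\frac rR+\frac1r\int h|z^r|\right).$$

*Proof.* Write $u=u^r$ and $z=z^r$. We have $0\le h\le Cr^{-d}$ and $\int h=1$. By symmetry, $\int hf=A_rG_Rf(x)$, so (9) gives $\int_{F_0^c}h\le\kappa$.

*Step 1: the cloud has small Fisher information.* Let $J=\lim_{t\downarrow0}\int|Xh|^2/(h+t)$. Test (6) with $\log(h+t)$ and let $t\downarrow0$. This gives

$$R^2J\le\log(Cr^{-d})-\int h\log h<\infty .$$

By Cauchy–Schwarz, $\int|f||Xh|\le(J\int hf^2)^{1/2}$ for bounded $f$.

Put $\ell(y)=\min(|y-x|,1)$. By (7), $\int e^{-\ell/R}\le CR^d$, so Jensen's inequality gives

$$-\int h\log h\le\log(CR^d)+\frac1R\int h\ell .$$

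By (5) and (6), $\int h\ell=\int h_0\ell-R^2\mathcal E(h,\ell)\le r+R^2\sqrt{NJ}$. Together these give $R^2J\le C+d\log(R/r)+R\sqrt{NJ}$, and hence

$$r^2J\le C(r/R)^2\left(1+\log(R/r)\right). \tag{11}$$

*Step 2: the coordinates $u$ are nondegenerate on most of the cloud.* Put $\xi_j=(X\pi_j-e_j)1_{E^c}$, which is bounded by a constant depending only on $N$. On $E$, the vector $X\pi_j-e_j=Pe_j-e_j$ is orthogonal to $V$. Thus (4) gives $\mathcal E(\pi_j,g)=\int\xi_j\cdot Xg$ for all $g\in\mathcal D$. On the other hand, (6) says that

$$\mathcal E(u_j,g)=-r^{-2}\int z_jg. \tag{12}$$

Subtract these identities and take $g=hz_j$:

$$\int h|Xz_j|^2+\tfrac12\mathcal E(h,z_j^2)+r^{-2}\int hz_j^2=-\int h\,\xi_j\cdot Xz_j-\int z_j\,\xi_j\cdot Xh .$$

By (6), $\mathcal E(h,z_j^2)=R^{-2}\int(h_0-h)z_j^2\ge-r^{-2}\int hz_j^2$. Put $Y=\int h(|Xz|^2+r^{-2}|z|^2)$. Summing over $j$ and using $\int_{E^c}h\le\kappa$, we obtain

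$$\tfrac12Y\le C_N\left(\sqrt\kappa+r\sqrt J\right)\sqrt Y .$$

By (11), we can fix $\kappa$, depending only on $N$, and then $\tau_0$, so that $Y\le1/16$.

It follows that $\int h|Xu|^2\le C$. By Markov's inequality, the set

$$S'=\{y\in S:\ |z(y)|\le r,\ |Xz(y)|\le1/2\}$$

has $\int_{S'}h\ge1/4$. On $S'$, the matrix $Xu=P+Xz$, with entries $X_iu_j$, has $m$-th singular value at least $1/2$. Moreover $u(y)=y+z(y)$ lies within $4r$ of the center of a covering ball.

*Step 3: a few balls cannot hold the cloud.* Apply lemma 1 to the $p$ centers. Take $g=h\,\partial_jw(u)$ in (12) and sum over $j$:

$$\int h\operatorname{tr}\left(Xu\,D^2w(u)\,(Xu)^\top\right)=-\mathcal E(h,w(u))-r^{-2}\int h\,z\cdot\nabla w(u).$$

By lemma 1 and step 2, the left side is at least $cp^{-1/m}/r-C/R$. By (6), $|\mathcal E(h,w(u))|\le2R^{-2}\sup|w|\le C/R$. The last term has absolute value at most $Cr^{-2}\int h|z|$. Multiplying by $r$ proves the lemma. □

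### 2.3 From spreading to eigenvalues

We next show that a map of small energy sends many stimuli close to a typical response. For a bounded 1-Lipschitz map $\psi$ from $\mathbb R^N$ to a Euclidean space, put

$$v(x,r)=\nu\{y:\ |\psi(y)-\psi(x)|\le5r\}.$$

**Lemma 3.** *For every scale $r$ and every $\alpha>0$,*

$$\mu\{x\in F:\ v(x,r)<\alpha\}\le C\left(\mathcal E(\psi)+\delta_r^2\right)(\alpha/r^d)^{2/m},$$

*where $C$ does not depend on $\psi$ or on the dimension of its target.*

*Proof.* Write $\alpha=c_1\tau^{-m}r^d$, where $c_1$ is a small constant. We must bound the measure by $C(\mathcal E(\psi)+\delta_r^2)/\tau^2$.

If $\tau\ge\tau_0$, the set is empty for small $c_1$, because $v(x,r)\ge\nu(B(x,r))\ge cr^d$. If $2r/\tau>R_0$, the bound is trivial because $\delta_r\ge r$. Otherwise choose a scale $R$ with $r/\tau\le R<2r/\tau$. Lemma 2 applies to this pair $r,R$.

Let $\Theta(x')=\int|\psi(y)-\psi(x')|^2G_R(x',dy)$. By the spectral theorem,

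$$\int\Theta=2\langle\psi,\psi-G_R\psi\rangle\le2R^2\mathcal E(\psi).$$

Call $x\in F$ *good* if $A_r\Theta(x)\le r^2$ and $A_rG_R(|z^r|^2)(x)\le\tau^2r^2$. By (8), (10) and Markov's inequality, the remaining points have measure at most $C(\mathcal E(\psi)+\delta_r^2)/\tau^2$.

Let $x$ be good, with $h$ as in lemma 2. Then $\int h|z^r|\le\tau r$, and

$$\int h\,|\psi-\psi(x)|^2\le2A_r\Theta(x)+2r^2\le4r^2.$$

The set $S=\{y\in F_0:|\psi(y)-\psi(x)|\le4r\}$ therefore has $\int_Sh\ge1-\frac14-\kappa\ge\frac12$. By lemma 2, a maximal $3r$-separated subset of $S$ has at least $c\tau^{-m}$ points. The balls of radius $r$ about these points are disjoint, and $|\psi-\psi(x)|\le5r$ on each. By (7), $v(x,r)\ge c\tau^{-m}r^d\ge\alpha$ if $c_1$ is small. □

*Proof of theorem 1 for $m<d$.* We may assume that $\phi$ is 1-Lipschitz with mean zero on $F$, so $\|\phi\|\le1$ on $F$. Composing with the nearest-point projection onto the unit ball, we may assume this bound everywhere. Put $\epsilon_k^2=\mathcal E(\psi_k)$. By (5), $\sum_k\epsilon_k^2\le C$.

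Fix $n=2^k$, and take $\psi=\psi_k$ and $\alpha=\nu(\mathbb R^N)/n$. Given a small scale $r_*$, let $\rho(x)$ be the least scale $r\ge r_*$ with $v(x,r)\ge\alpha$. The scale $r=1$ always qualifies.

From the closed balls $B(\psi(x),5\rho(x))$, $x\in F$, select a maximal disjoint family greedily, in order of increasing radius. Each has $\psi_*\nu$-mass at least $\alpha$, so at most $n$ are selected. Every $\psi(x)$ with $x\in F$ is within $10\rho(x)$ of a selected center. By (2),

$$n\lambda_{4n}\le100\int_F\rho^2\,d\mu\le100r_*^2+400\sum_rr^2\,\mu\{x\in F:v(x,r)<\alpha\}.$$

Let $r_*\to0$ and apply lemma 3:

$$n^{1+2/d}\lambda_{4n}\le C\sum_r(nr^d)^{2/d}\min\left\{1,\ (\epsilon_k^2+\delta_r^2)(nr^d)^{-2/m}\right\}.$$

Put $\omega(t)=\min(t^{2/d},t^{2/d-2/m})$. For $\epsilon>0$,

$$t^{2/d}\min(1,\epsilon^2t^{-2/m})=\epsilon^{2m/d}\,\omega(t/\epsilon^m).$$

Because $m<d$, the function $\omega$ decays like a power at both $0$ and $\infty$. Its sum is therefore uniformly bounded along sequences whose successive ratios are at most a fixed number below 1. Consequently,

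$$2^{k(1+2/d)}\lambda_{2^{k+2}}\le C\epsilon_k^{2m/d}+C\sum_r\omega\left(2^kr^d\delta_r^{-m}\right)\delta_r^{2m/d}.$$

Decreasing $k$ by one halves the argument of $\omega$. By (10), halving $r$ multiplies it by at most $2^{m-d}<1$. The matrix $\omega(2^kr^d\delta_r^{-m})$ thus has bounded row and column sums, and acts boundedly on $\ell^{d/m}$ by Schur's test. Hence

$$\sum_k\left(2^{k(1+2/d)}\lambda_{2^{k+2}}\right)^{d/m}\le C\sum_k\epsilon_k^2+C\sum_r\delta_r^2\le C.$$

Since $\lambda_1\le1$, the theorem follows from (1). □

## 3. Missing directions allow slow decay

In directions outside $V$, a function can vary at one scale and be almost flat at much smaller scales. The same Lipschitz allowance can then be used again at a later scale. The following lemma is a form of the known flattening construction [2, 4]; we include a short proof.

**Lemma 4.** *Let $\zeta$ be a Borel field with $|\zeta|\le1$ and $\zeta(x)\perp V(x)$. For every $r>0$, it lies in the $L^2(\mu)$ closure of*

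$$\{\nabla f:\ f\in C_c^\infty(\mathbb R^N),\ |f|\le r,\ |\nabla f|\le1\}.$$

*Proof.* This set is convex and symmetric. If the claim fails, some $b\in L^2(\mu;\mathbb R^N)$ satisfies

$$M:=\sup_f\int b\cdot\nabla f\,d\mu<\int b\cdot\zeta\,d\mu.$$

Apply the Hahn–Banach theorem to the pairs $(f,\nabla f)$, normed by $\max(\|f\|_\infty/r,\|\nabla f\|_\infty)$. It gives a finite scalar measure $\beta$ and a vector measure $S$ of mass at most $M$ such that

$$\int b\cdot\nabla f\,d\mu=\int f\,d\beta+\int\nabla f\cdot dS.$$

By (V1), $b-dS/d\mu\in V$ almost everywhere. Thus $\int b\cdot\zeta\,d\mu=\int\zeta\cdot\frac{dS}{d\mu}\,d\mu\le M$, a contradiction. □

**Theorem 2.** *Assume (3), and let $F$ be a Borel set meeting $\{\dim V=m\}$ in positive measure. Let $a_j>0$ satisfy $\sum a_j^{d/m}<\infty$, or be bounded if $m=0$. Then there are a code $\phi$ and integers $k_1<k_2<\cdots$ with*

$$\Lambda_n(\phi,F)\ge a_j\,n^{-2/d}\qquad\text{at }n=2^{k_j}.$$

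*In particular, a single code has $\Sigma_q(\phi,F)=\infty$ for all $0<q<d/m$, where $d/0=\infty$.*

*Proof.* We may assume $a_j\le1$, and it suffices to prove the bound up to a constant factor. Put $\epsilon_j=a_j^{d/(2m)}$ if $m\ge1$, and $\epsilon_j=2^{-j}$ if $m=0$. In both cases $\sum\epsilon_j^2<\infty$ and $\epsilon_j^{2m/d}\ge a_j$.

Choose a compact $K\subset F\cap\operatorname{supp}\mu$ of positive measure such that $\dim V(x)=m$ and $\mu(B(x,t))\le Ct^d$ for all $x\in K$ and $t>0$. Fix a smooth $\chi$ supported in $B(0,1/2)$ with $\|\chi\|_{L^2(\mathbb R^N)}=1$. We construct maps $\phi_j$ and lengths $t_j$ inductively, starting from $t_0=1$.

*One scale.* Choose finitely many disjoint compact sets $K_i\subset K$, omitting measure at most $2^{-j-2}\mu(K)$, and orthogonal projections $P_i$ of rank $m$, such that $\|P(x)-P_i\|\le\epsilon_j$ on $K_i$. Put

$$L_i=\epsilon_jP_i+(\mathrm{Id}-P_i).$$

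Then $\|L_i\|\le1$, and $\|L_iP(x)\|\le2\epsilon_j$ on $K_i$. Let $c_2$ be a small constant, independent of $j$. Take $k_j$ larger than its predecessors and so large that

$$r_j=\left(c_2\,\epsilon_j^m\,2^{-k_j}\right)^{1/d}$$

is less than $2^{-j}t_{j-1}$ and less than the distances between the $K_i$.

Apply lemma 4, with $r=r_j/\sqrt N$, to the rows of $L_i(\mathrm{Id}-P(x))$, and subtract the resulting functions from $L_ix$. This gives smooth $C$-Lipschitz maps $g_i$ with $|g_i(x)-L_ix|\le r_j$ everywhere. We can arrange that $\|Dg_i\|\le3\epsilon_j$ on compact sets $K_i'\subset K_i$ that together omit a further measure at most $2^{-j-2}\mu(K)$.

On $K^j=\bigcup_iK_i'$, define a map into $\ell^2\otimes L^2(\mathbb R^N)$ by

$$\phi_j(x)=r_j\,e_i\otimes\chi\left(\,\cdot-g_i(x)/r_j\right),\qquad x\in K_i'.$$

It has norm $r_j$ and is $C$-Lipschitz. By uniform continuity of $Dg_i$, there is $t_j\in(0,r_j)$ such that $\|\phi_j(x)-\phi_j(y)\|\le C\epsilon_j|x-y|$ whenever $x,y\in K^j$ and $|x-y|\le t_j$.

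*All scales.* The set $K^\infty=\bigcap_jK^j$ has measure at least $\mu(K)/2$. On it, put $\phi=\bigoplus_j\phi_j$. Given $x\ne y$, choose $l$ with $t_l<|x-y|\le t_{l-1}$. The difference quotient of $\phi_j$ is at most $C\epsilon_j$ for $j<l$, at most $C$ for $j=l$, and at most $2^{1-j}$ for $j>l$. These bounds are square-summable uniformly in $l$, so $\phi$ is Lipschitz and extends to a code.

*The spectrum.* Let $n=2^{k_j}$. The kernel $\langle\phi_j(x),\phi_j(y)\rangle$ is bounded by $r_j^2$. It vanishes unless $x,y$ lie in the same $K_i'$ and $|L_i(x-y)|\le3r_j$. For fixed $x$, this confines $y$ to an ellipsoid covered by $C\epsilon_j^{-m}$ balls of radius $r_j$. By Schur's test, every eigenvalue of the kernel on $K^\infty$ is at most

$$Cr_j^{2+d}\epsilon_j^{-m}=Cc_2r_j^2/n .$$

Its trace is at least $r_j^2\mu(K)/2$. An affine subspace of dimension $n$ lies in a linear subspace of dimension $n+1$. For small $c_2$, therefore,

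$$\Lambda_n(\phi,F)\ge\Lambda_n(\phi_j,K^\infty)\ge r_j^2\left(\tfrac12\mu(K)-2Cc_2\right)\ge c\,a_j\,n^{-2/d}.$$

For the last assertion, take $a_j=(j\log^2(j+1))^{-m/d}$ and use (1). □

## 4. Implications for stimulus geometry and coding

### 4.1 When do the manifold bounds hold?

Combining the two theorems gives the equivalence announced at the start.

**Corollary 2.1.** *Assume (3), and let $0<q<\infty$. There are sets $F$ of probability arbitrarily close to 1 on which every code has $\Sigma_q(\phi,F)<\infty$ if and only if $m\ge d/q$. In particular, this holds for $\sum_nn^{2/d}\lambda_n$ if and only if $d$ is an integer and $\mu$ is rectifiable.*

*Proof.* If $q\ge d/m$, use theorem 1, (1) and the inclusion $\ell^{d/m}\subset\ell^q$. If $q<d/m$, theorem 2 applies to every $F$ of probability close enough to 1. The statement for $q=1$ then follows from (V4). □

For the little-$o$ bound, no stimuli need be discarded when (3) holds uniformly.

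**Corollary 2.2.** *Suppose that $\mu(B(x,r))\asymp r^d$ for all $x\in\operatorname{supp}\mu$ and $0<r\le1$. Every code satisfies $\lambda_n(\phi,\mathbb R^N)=o(n^{-1-2/d})$ if and only if $\mu$ vanishes on all purely 1-unrectifiable Borel sets.*

*Proof.* By (V3), the geometric condition says that $m\ge1$. If $m=0$, theorem 2 with $a_j=1$ gives a code violating the bound.

If $m\ge1$, take $F$ from theorem 1. By (1), $\Lambda_n(\phi,F)=o(n^{-2/d})$. Cover $\operatorname{supp}\mu$ by $n$ balls of radius $Cn^{-1/d}$, and adjoin the responses at their centers to the optimal subspace for $F$. This gives

$$\Lambda_{2n}(\phi,\mathbb R^N)\le\Lambda_n(\phi,F)+C\eta\operatorname{Lip}(\phi)^2n^{-2/d},$$

where $C$ is independent of $\eta$. As $\eta$ is arbitrary and $n\lambda_{2n}\le\Lambda_n$, the bound follows. □

### 4.2 Finite populations

A finite population can follow the critical power law over only a finite range. Theorem 1 gives the cost of doing so. If $m\ge1$ and $\lambda_n(\phi,F)\ge An^{-1-2/d}$ for all $n\le M$, then $\Sigma_{d/m}\ge A^{d/m}\log M$, so

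$$\operatorname{Lip}(\phi)^2\ge cA\,(\log M)^{m/d}.$$

This rate is attained in example 1, by keeping only the levels $j\le l$, with $\epsilon_j=l^{-1/2}$ and $l\asymp\log M$. Theorem 1 also shows that no code has $\lambda_n(\phi,F)\ge cn^{-1-2/d}(\log n)^{-m/d}$ for all large $n$.

For a general measure, theorem 2 supplies lower bounds along a sparse sequence of ranks. This determines the exponent $d/m$ exactly, but matching lower bounds at every rank have been shown only for the product sets of example 1.
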